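\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cor}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\len}{{\rm length}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}

\title{Unstable optimal transport maps with stable optimal plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Letrouit's examples of unstable optimal transport maps are close to transport problems with several optimal plans. We show that maps can be arbitrarily unstable far from any such problem. In dimension $d\geq 2$, for the quadratic cost and measures supported in the unit ball, we construct a source density whose optimal maps violate a prescribed modulus of continuity, even in $W_\infty$, while its optimal plans are H\"older stable under all perturbations of both marginals.

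The main step is to prove that every rotation-invariant source on the ball, however singular, has H\"older stable plans, with exponent $1/7$ in $W_1$ and a constant depending only on $d$. For radially nondecreasing densities, we also bound the modulus of continuity of the maps from above and from below in terms of the mass near the boundary.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results.}
Throughout, $d\geq 2$, the cost is quadratic, $B$ is the closed unit ball of $\R^d$, and $W_p$ is the $p$-Wasserstein distance. We write $\Pc(B)$ for the probability measures on $B$, and $\Pc_2(\R^d)$ for those on $\R^d$ with finite second moment. If $\rho\in\Pc(B)$ is absolutely continuous, each $\mu\in\Pc(B)$ is the image of $\rho$ under a unique optimal map $T_\mu$, and $\gamma_\mu=({\rm Id},T_\mu)_\#\rho$ is the only optimal plan \cite{brenier}.

Letrouit \cite{letrouit} gave two examples of sources for which $\mu\mapsto T_\mu$ is poorly behaved. The first is a density which blows up at two points, and for which no H\"older estimate holds. The second is a uniform density on an infinite union of boxes, for which large H\"older exponents are excluded. The second example is built on the principle that stability deteriorates near a problem with several optimal plans, and the first one obeys this principle too. Indeed, collapsing the $\eps$-neighborhoods of its two singular points to atoms moves the source by at most $\eps$, and produces a set of optimal plans whose $W_1$-diameter is at least of order $1/|\log\eps|$.

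It is now known that the density must be unbounded for all H\"older estimates to fail \cite{merigot}. One may ask whether the source must also be close to non-uniqueness. Our first result shows that it need not be. A measure is called \emph{radial} if it is invariant under the orthogonal group. We denote by $R_\theta$ the rotation of angle $\theta$ in the $(x_1,x_2)$-plane and set $\mu_\theta=(R_\theta)_\#\mu$, so that $W_p(\mu,\mu_\theta)\leq|\theta|$ for $\mu\in\Pc(B)$ and $p\in[1,\infty]$. The letters $C,c$ denote positive constants which depend only on $d$.

\begin{theorem}\label{t:example}
Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with limit $0$ at $0$. There exists a radial probability density $\rho$ on $B$, bounded below and nondecreasing in $|x|$, with the following properties.
\begin{enumerate}[(i)]
\item There exist $\mu\in\Pc(B)$ and positive $\theta_k\to0$ such that
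$$
\|T_{\mu_{\theta_k}}-T_\mu\|_{L^2(\rho)}\big/\omega(\theta_k)\longrightarrow+\infty .
$$
In particular, for any $p\in[1,\infty]$, no multiple of $\omega(W_p(\mu,\nu))$ bounds $\|T_\mu-T_\nu\|_{L^2(\rho)}$ for all $\nu\neq\mu$ in $\Pc(B)$.
\item For all $\mu,\nu,\rho'\in\Pc(B)$ and every optimal plan $\gamma'$ from $\rho'$ to $\nu$,
$$
W_1(\gamma_\mu,\gamma')\leq C\bigl(W_1(\rho,\rho')+W_1(\mu,\nu)\bigr)^{1/7}.
$$
\item If $\mu\in\Pc(B)$ is supported on $N$ points, then $\|T_\mu-T_\nu\|_{L^2(\rho)}\leq CN\,W_1(\mu,\nu)^{1/6}$ for all $\nu\in\Pc(B)$.
\end{enumerate}
\end{theorem}

By (ii), if $W_1(\rho,\rho')\leq\eps$, the optimal plans from $\rho'$ to any target in $\Pc(B)$ form a set of diameter at most $C\eps^{1/7}$. This bound does not depend on $\omega$. By (iii), the instability cannot be seen at a finitely supported target, whereas the first example of \cite{letrouit} is unstable at a target with two atoms. The mechanism here is a loss of \emph{existence} of maps. Part of $\rho$ is very close to the uniform measure on the unit sphere, and from such a measure the optimal plan is unique but may split mass.

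The construction in (i) is elementary. Most of the work goes into (ii), which holds for all radial sources and for nearly optimal plans as well. For $\gamma'\in\Pc(B\times B)$ with marginals $\rho'$ and $\nu$, let
$$
e(\gamma')=\int|x-y|^2\dd\gamma'-W_2(\rho',\nu)^2\geq0 .
$$

\begin{theorem}\label{t:plans}
\leavevmode
\begin{enumerate}[(a)]
\item If $\rho\in\Pc_2(\R^d)$ is absolutely continuous with respect to a radial probability measure $\lambda$, then for every $\mu\in\Pc_2(\R^d)$ the optimal plan from $\rho$ to $\mu$ is unique.
\item Let $\rho\in\Pc(B)$ satisfy $\rho\leq M\lambda$, where $\lambda\in\Pc(B)$ is radial and $M\geq1$. Let $\gamma$ be the optimal plan from $\rho$ to some $\mu\in\Pc(B)$. Then every $\gamma'\in\Pc(B\times B)$, with marginals $\rho'$ and $\nu$, satisfies
\begin{equation}\label{e:plans}
W_1(\gamma,\gamma')\leq C(M\eps)^{1/7},\qquad\text{where }\ \eps=W_1(\rho,\rho')+W_1(\mu,\nu)+e(\gamma').
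\end{equation}
\end{enumerate}
\end{theorem}

Nothing is assumed on the law of $|x|$ under $\lambda$. For instance, $\lambda$ may charge the origin and a dense family of spheres. The behavior of maps, by contrast, is governed by this law. For an absolutely continuous $\rho\in\Pc(B)$, set
$$
Q(s)=\rho(\{|x|\geq1-s\}),\qquad m_p(\eps)=\sup\bigl\{\|T_\mu-T_\nu\|_{L^2(\rho)}\mid\mu,\nu\in\Pc(B),\ W_p(\mu,\nu)\leq\eps\bigr\}.
$$

\begin{theorem}\label{t:maps}
Let $\rho$ be a radial probability density on $B$, nondecreasing in $|x|$. For all $p\in[1,\infty]$ and $\eps\in(0,1]$,
$$
c\,Q(\eps^2)\leq m_p(\eps)^2\leq C\,Q(\eps^{1/3}).
$$
\end{theorem}

In this class, maps are therefore H\"older stable if and only if $Q(s)=O(s^\beta)$ for some $\beta>0$. For the density proportional to $(1-|x|)^{-1}(2+|\log(1-|x|)|)^{-2}$, the two bounds match, and $m_p(\eps)$ is exactly of order $(1+|\log\eps|)^{-1/2}$. The possibility of logarithmic estimates for such strongly singular densities is raised in \cite[Remark 2.1]{letrouit}.

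Our last statement limits how far Theorem \ref{t:plans} can be improved.

\begin{proposition}\label{p:limits}
\leavevmode
\begin{enumerate}[(a)]
\item Inequality \eqref{e:plans}, with a constant depending only on $d$, is false for every exponent larger than $1/4$ in place of $1/7$, even when $M=1$, $\rho'=\rho$ and $\nu=\mu$.
\item If $\rho$ is the uniform probability measure on the union of two distinct spheres of equal radius, there is a compactly supported target for which the optimal plan is not unique.
\end{enumerate}
\end{proposition}

We do not know where in $[1/7,1/4]$ the best exponent in \eqref{e:plans} lies.

\subsection{Previous works.}
H\"older stability of maps was proved for densities bounded above and below on convex sets in \cite{delmer}. It was extended to John domains, and to densities with a power-law behavior at the boundary, in \cite{letmer}. Building on \cite{cdm}, M\'erigot \cite{merigot} obtained the sharp bound $W_1^{1/4}$ for all bounded, compactly supported densities. Densities in $L^p$ are treated in \cite{wang}.

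Stability of plans with respect to both marginals was proved by Li and Nochetto \cite{linochetto} when one of the optimal maps is Lipschitz, and by Cazelles, Pauwels and Portales \cite{cpp} for bounded densities. The closest result to Theorem \ref{t:plans}(b) is due to Ford \cite{ford}. He assumes that balls of radius $r$ have $\rho$-measure $O(r^{d-1+\kappa})$ for some $\kappa\in(0,1]$, and proves an estimate like \eqref{e:plans}, with $W_2$ on the left and the sharp exponent $\kappa/(2+2\kappa)$. With $W_1$ on the left his argument gives $\kappa/(1+\kappa)$. These exponents vanish as $\kappa\to0$. Moreover, his assumption implies H\"older stability of the maps, so it cannot hold for a source whose maps fail every H\"older estimate. Ford also observed in \cite{forddiscrete} that, along a particular family of targets, plans can be Lipschitz while maps are only $\frac12$-H\"older.

Gigli \cite{gigli} characterized the sources for which the optimal plan is always unique \emph{and} induced by a map. Gangbo and McCann \cite{gangbo} discovered that uniqueness can survive without a map, for sources spread on the boundary of a strictly convex body. See \cite{akm} for a general form of their argument, and \cite{moameni} for finitely many nested hypersurfaces. What Theorem \ref{t:plans}(a) adds is the case of sources charging infinitely many spheres. To our knowledge, part (b) is new even for the uniform measure on one sphere.

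Several of our tools are borrowed. Rotating a target to test stability appears in \cite{mdc} and \cite{letrouit}, and the superposition of scales follows \cite{letrouit}. The observation that two images of a point differ by a normal vector comes from \cite{gangbo}. We use the duality gap as in \cite{linochetto,merigot,ford}. In particular, Lemma \ref{l:angular} and the upper bounds on maps are variants of \cite[Lemma 2.4]{ford}. The new ingredient is a test function on the target, obtained by integrating along the gradient flow of the dual potential.

\section{Proof of Theorem \ref{t:example}}

\subsection{Idea of the construction.}
We cut many small caps off the ball, send the caps to points of the unit sphere, and send everything else to the origin. A cap of width $\theta$ has depth of order $\theta^2$. Hence caps of width $\theta$ which cover a fixed fraction of the sphere carry a mass of order $Q(\theta^2)$. Since $\rho$ is radial, rotating the target by $\theta$ rotates the caps. If the rotated caps fall between the original ones, the map changes by $1$ on all of them. We use a separate angular sector for each value of $\theta$.

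\subsection{The construction.}
For $x\in\R^d$ we write $\bar x=(x_1,x_2)$, and $\vartheta(x)$ for the polar angle of $\bar x$. The uniform probability measure on $\Sp$ is denoted by $\sigma$.

\begin{lemma}\label{l:caps}
Let $\rho$ be a radial probability density on $B$. Let $(p_k)$ and $(\theta_k)$ be finite or infinite sequences with $0<4\theta_k\leq p_k$ and $\sum_kp_k\leq1$. There exists $\mu\in\Pc(B)$ such that, for every $k$,
$$
\|T_{\mu_{\theta_k}}-T_\mu\|_{L^2(\rho)}^2\geq c\,p_k\,Q(\theta_k^2/64).
$$
\end{lemma}

\begin{proof}
Choose disjoint intervals $I_k=[t_k,t_k+p_k)\subset[0,1]$. Set $\alpha_k=\theta_k/4$, $n_k=\lfloor p_k/(4\theta_k)\rfloor$, and
$$
\Theta_k=\{t_k+(2i-1)\theta_k\mid1\leq i\leq n_k\},\qquad E_k=\{v\in\Sp\mid|\bar v|\geq\tfrac12,\ \vartheta(v)\in\Theta_k\}.
$$
The function
$$
\phi(x)=\max\Bigl(0,\ \sup_k\max_{v\in E_k}\bigl(\sca xv-\cos\alpha_k\bigr)\Bigr)
$$
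is convex and $1$-Lipschitz. Let $\mu=(\nabla\phi)_\#\rho$. Then $T_\mu=\nabla\phi$, and $T_{\mu_\theta}=R_\theta\circ\nabla\phi\circ R_{-\theta}$ because $\rho$ is radial. At a point of differentiability, $\nabla\phi=0$ if $\phi=0$. If $\phi>0$, then by compactness $\phi$ has a supporting affine function whose slope is a unit vector, so $|\nabla\phi|=1$.

Let $\Omega_k$ be the set of $\xi\in\Sp$ such that $|\bar\xi|\geq\frac12$ and $\vartheta(\xi)$ is within $\alpha_k/2$ of $\Theta_k$. Let
$$
U_k=\{r\xi\mid\xi\in\Omega_k,\ 1-\alpha_k^2/4\leq r\leq1\}.
$$
Since $n_k\alpha_k\geq p_k/32$, we have $\rho(U_k)=\sigma(\Omega_k)Q(\theta_k^2/64)\geq cp_kQ(\theta_k^2/64)$. It suffices to show that
\begin{equation}\label{e:inout}
\phi(x)>0\quad\text{and}\quad\phi(R_{\theta_k}x)=0\qquad\text{for }x=r\xi\in U_k,
\end{equation}
because then $|T_{\mu_{\theta_k}}-T_\mu|=1$ almost everywhere on $R_{\theta_k}U_k$.

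Some $v\in E_k$ makes an angle at most $\alpha_k/2$ with $\xi$. Thus $\sca xv\geq(1-\alpha_k^2/4)(1-\alpha_k^2/8)>\cos\alpha_k$, which is the first half of \eqref{e:inout}.

Now let $\xi'=R_{\theta_k}\xi$. Its polar angle belongs to $I_k$ and is at distance at least $7\theta_k/8$ from $\Theta_k$. For $j\neq k$ it lies outside $I_j$, hence at distance at least $\theta_j$ from $\Theta_j$. So for every $j$ and every $v\in E_j$, the polar angles of $\xi'$ and $v$ differ by some $\Delta\in[\pi\alpha_j,1]$, and
$$
|\xi'-v|\geq2\sqrt{|\bar\xi'||\bar v|}\,\sin(\Delta/2)\geq\Delta/\pi\geq\alpha_j .
$$
The angle between $\xi'$ and $v$ is therefore at least $\alpha_j$, and $\sca{r\xi'}v\leq\cos\alpha_j$. This is the second half of \eqref{e:inout}.
\end{proof}

\subsection{End of the proof of Theorem \ref{t:example}.}\label{s:endexample}
For $k\geq1$, let $p_k=2^{-k}$ and choose $\theta_k\in(0,2^{-k-2}]$ with $\omega(\theta_k)\leq4^{-k}$. Let $\rho_0$ be the uniform probability measure on $B$, let $\rho_k$ be the one on $\{1-\theta_k^2/64\leq|x|\leq1\}$, and set
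$$
\rho=\sum_{k\geq0}2^{-k-1}\rho_k .
$$
This density is radial, bounded below and nondecreasing in $|x|$. Lemma \ref{l:caps} gives $\mu$ such that $\|T_{\mu_{\theta_k}}-T_\mu\|_{L^2(\rho)}\geq c2^{-k}$, which proves (i). Property (ii) is the case $M=1$, $e(\gamma')=0$ of Theorem \ref{t:plans}(b), proved in Section \ref{s:plans}.

For (iii), denote by $\Cor(\rho,\mu)$ the maximum of $\int\sca xy\dd\gamma$ over all plans $\gamma$ from $\rho$ to $\mu$. By the gluing lemma, $\Cor$ is $1$-Lipschitz on $(\Pc(B),W_1)$ in each argument. We may assume that $\eps=W_1(\mu,\nu)\in(0,1]$. We have $T_\mu=\nabla\phi$, where $\phi$ is a maximum of $N$ affine functions with distinct slopes. Set
$$
u(y)=\max_{|x|\leq2}\bigl(\sca xy-\phi(x)\bigr),\qquad D(x,y)=\phi(x)+u(y)-\sca xy .
$$
Then $u$ is $2$-Lipschitz, $D\geq0$ on $B\times B$, and $D=0$ holds $\gamma_\mu$-a.e. Hence
$$
\int D\dd\gamma_\nu=\int u\dd(\nu-\mu)+\Cor(\rho,\mu)-\Cor(\rho,\nu)\leq3\eps .
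$$
Let $s\in(0,1]$. There are fewer than $N^2$ hyperplanes on which two of the affine functions agree. If $x\in B$ is at distance more than $s$ from all of them, then $\phi$ is affine on the ball of center $x$ and radius $s$. Testing the definition of $u$ on this ball gives $D(x,y)\geq s|y-T_\mu(x)|$.

The $s$-neighborhood of a hyperplane contains a fraction at most $C\sqrt{s/r}$ of the sphere of radius $r$. Also $\int|x|^{-1/2}\dd\rho\leq C$, since the density is nondecreasing in $|x|$. Therefore
$$
\|T_\mu-T_\nu\|_{L^2(\rho)}^2\leq2\|T_\mu-T_\nu\|_{L^1(\rho)}\leq6\eps/s+CN^2\sqrt s .
$$
The choice $s=\eps^{2/3}$ proves (iii).

\section{Proof of Theorem \ref{t:plans}}\label{s:plans}

\subsection{Idea of the proof.}
Let $\phi$ be a Brenier potential and $u$ the dual potential. By rotation invariance, two images $y,y'$ of a typical point $x$ differ by a multiple of $x$. Since $x\in\partial u$ along $[y,y']$, this segment is a piece of trajectory of the gradient flow of $u$. Two different optimal plans would thus give a nontrivial circulation of mass along trajectories. This is impossible, because trajectories can merge but never branch.

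To turn this into a proof, we associate to a test function $F(x,y)$ a function $b(y)$ such that $F(x,\cdot)-b$ is almost constant on each of these segments. The integral of $F$ against an optimal plan is then almost determined by the marginals. The flow is a contraction, so $b$ is Lipschitz, and this makes the argument quantitative.

\subsection{Gradient flows.}
Let $u:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $\mathcal D=\{y\mid\partial u(y)\neq\emptyset\}$. We use the following facts from \cite[Chapter III]{brezis}. For $y\in\mathcal D$ there is a unique Lipschitz curve $t\mapsto S_ty\in\mathcal D$, $t\geq0$, with $S_0y=y$ and $\frac{\rm d}{{\rm d}t}S_ty\in-\partial u(S_ty)$ for a.e.\ $t$. The maps $S_t$ are $1$-Lipschitz and form a semigroup, and $u(S_ty)$ is nonincreasing in $t$.

For a.e.\ $t\leq T$, convexity gives $\frac12\frac{\rm d}{{\rm d}t}|S_ty-S_Ty|^2\leq u(S_Ty)-u(S_ty)\leq0$. Thus $t\mapsto|S_ty-S_Ty|$ is nonincreasing on $[0,T]$, for every $T$. Curves with this property are called self-contracted, and their length is at most a dimensional constant times their diameter (\cite{dddl}, see also \cite{manselli}). Consequently
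\begin{equation}\label{e:length}
\len\bigl((S_ty)_{s\leq t\leq T}\bigr)\leq C|S_sy-S_Ty|.
\end{equation}

Given $\tau>0$ and a smooth function $F(x,y)$, we define on $\mathcal D$
\begin{equation}\label{e:defb}
G(y)=\frac{y-S_\tau y}\tau,\qquad V(y)=(\nabla_yF)(G(y),y),\qquad b(y)=-\int_0^\infty\Bigl\langle V(S_ty),\frac{\rm d}{{\rm d}t}S_ty\Bigr\rangle\dd t .
\end{equation}
The integral will converge absolutely in both cases where we use it. By the semigroup property, $b(y)-b(S_sy)$ is given by the same expression with the integral restricted to $[0,s]$.

We also let $\mathcal A$ be the set of generators of the rotations in the $d(d-1)/2$ coordinate planes. If $x\neq0$ and $z^\perp$ is the component of $z$ orthogonal to $x$, Lagrange's identity reads
\begin{equation}\label{e:lagrange}
|x|^2|z^\perp|^2=\sum_{A\in\mathcal A}\sca z{Ax}^2 .
\end{equation}

\subsection{Proof of part (a).}
Let $\gamma,\gamma'$ be optimal. Their average is optimal too, so both are concentrated on the graph of $\partial\phi$ for one proper, convex and lower semicontinuous $\phi$. Let $u=\phi^*$. By gluing, there are random variables $X,Y,Y'$ with $(X,Y)\sim\gamma$ and $(X,Y')\sim\gamma'$.

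For $A\in\mathcal A$, let $N_A$ be the set of points $x$ such that $y\mapsto\sca y{Ax}$ takes at least two values on $\partial\phi(x)$. This set is $\sigma$-compact. Fix $x$ and suppose that $e^{t_0A}x\in N_A$. If $q$ is a rational number strictly between two of the corresponding values, then $t\mapsto\phi(e^{tA}x)-qt$ has a strict local minimum at $t_0$. A function on $\R$ has at most countably many strict local minima, so there are at most countably many such $t_0$. Fubini's theorem and the invariance of $\lambda$ give $\lambda(N_A)=0$, hence $\rho(N_A)=0$. By \eqref{e:lagrange}, almost surely $X=0$ or $Y-Y'\in\R X$.

Let $F_0\in C_c^\infty(\R^{2d})$ and $F(x,y)=F_0(x,y)-F_0(0,y)$, and define $b$ by \eqref{e:defb}. The field $V$ is bounded and vanishes outside a ball, so $b$ is well defined and bounded by \eqref{e:length}. It is Borel, as an iterated limit of Riemann sums which are continuous in $y$.

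Suppose that $y,y'\in\partial\phi(x)$ and $y'=y-sx$ with $s\geq0$. For $t\in[0,s]$ we have $x\in\partial u(y-tx)$, so $S_ty=y-tx$. In particular $G(y-tx)=x$ for $0\leq t\leq s-\tau$. Comparing
$$
b(y)-b(y')=\int_0^s\sca{V(y-tx)}x\dd t\quad\text{with}\quad F(x,y)-F(x,y')=\int_0^s\sca{\nabla_yF(x,y-tx)}x\dd t,
$$
we obtain
$$
|F(x,y)-F(x,y')-b(y)+b(y')|\leq2\tau|x|\,\|\nabla_yF\|_\infty .
$$
By symmetry this also holds when $s<0$. It holds for $x=0$ and any $y,y'\in\partial\phi(0)$ as well, since $y,y'$ are then fixed by the flow and all terms vanish.

We take expectations. As $Y$ and $Y'$ have the same law, the terms involving $b$ and $F_0(0,\cdot)$ cancel, and
$$
\Bigl|\int F_0\dd(\gamma-\gamma')\Bigr|\leq2\tau\|\nabla_yF\|_\infty\,\E|X| .
$$
Letting $\tau\to0$ gives $\gamma=\gamma'$.

\subsection{Preliminary computations for part (b).}\label{s:prelim}
By Kantorovich duality, there are convex $1$-Lipschitz functions $\phi,u$ on $\R^d$ such that
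$$
\phi(x)=\max_{y\in B}\bigl(\sca xy-u(y)\bigr),\qquad u(y)=\max_{x\in B}\bigl(\sca xy-\phi(x)\bigr),\qquad\int\phi\dd\rho+\int u\dd\mu=\Cor(\rho,\mu),
$$
with $\Cor$ as in Section \ref{s:endexample}. The gap $D(x,y)=\phi(x)+u(y)-\sca xy$ is nonnegative as soon as $x\in B$ or $y\in B$. It is convex in $y$, and $2$-Lipschitz in $x$ when $y\in B$. It vanishes $\gamma$-a.e., and
$$
\int D\dd\gamma'=\int\phi\dd(\rho'-\rho)+\int u\dd(\nu-\mu)+\Cor(\rho,\mu)-\Cor(\rho',\nu)+\tfrac12e(\gamma')\leq2\eps .
$$
By gluing, choose $(X,Y)\sim\gamma$ and $(X',Y')\sim\gamma'$ with $\E|X-X'|=W_1(\rho,\rho')$. Then
\begin{equation}\label{e:gap}
\E\bigl[D(X,Y)+D(X,Y')\bigr]\leq4\eps .
\end{equation}
We fix $\tau\in(0,1]$. Let $Z=Y-Y'$, and let $Z^\perp$ be its component orthogonal to $X$. The assumption on $\rho$ is used only in the next lemma.

\begin{lemma}\label{l:angular}
We have $\E\bigl[|Z^\perp|\one_{|X|\geq\tau}\bigr]\leq C\sqrt{M\eps/\tau}$.
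\end{lemma}

\begin{proof}
Let $A\in\mathcal A$, $t>0$ and $x,y,y'\in B$. From $D(e^{\pm tA}x,y)\geq0$ and $|e^{\pm tA}x-x\mp tAx|\leq t^2|x|/2$ we get
$$
\phi(e^{\pm tA}x)-\phi(x)\geq\pm t\sca y{Ax}-t^2|x|/2-D(x,y).
$$
We add the inequality with one sign for $y$ to the inequality with the other sign for $y'$. This gives
$$
t|\sca{y-y'}{Ax}|\leq H(x)+D(x,y)+D(x,y'),
$$
where $H(x)=\phi(e^{tA}x)+\phi(e^{-tA}x)-2\phi(x)+t^2|x|$. Choosing $y=y'$ with $D(x,y)=0$ shows that $H\geq0$. Hence, by the invariance of $\lambda$,
$$
\int_{|x|\geq\tau}\frac{H(x)}{|x|}\dd\rho\leq M\int_{|x|\geq\tau}\frac{H(x)}{|x|}\dd\lambda\leq Mt^2 .
$$
Together with \eqref{e:lagrange} and \eqref{e:gap}, this bounds the expectation by $C(Mt+\eps/(t\tau))$. It remains to minimize over $t$.
\end{proof}

From now on $S_t$ is the gradient flow of $u$, which is defined on all of $\R^d$. A path with small gap and with velocity close to $-x$ stays near a trajectory.

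\begin{lemma}\label{l:follow}
Let $x\in B$, and let $(\zeta_t)_{0\leq t\leq s}$ be a Lipschitz path with $D(x,\zeta_t)\leq g$ for all $t$. Then
$$
|S_t\zeta_0-\zeta_t|\leq\sqrt{2gs}+\int_0^s|x+\dot\zeta_r|\dd r\qquad\text{for }t\in[0,s].
$$
\end{lemma}

\begin{proof}
Let $a,\zeta\in\R^d$ and $v\in\partial u(a)$. Adding
$$
u(\zeta)\geq u(a)+\sca v{\zeta-a}\qquad\text{and}\qquad u(a)\geq\sca xa-\phi(x)=u(\zeta)+\sca x{a-\zeta}-D(x,\zeta)
$$
gives $\sca{v-x}{a-\zeta}\geq-D(x,\zeta)$. Therefore $w_t=S_t\zeta_0-\zeta_t$ satisfies $\frac{\rm d}{{\rm d}t}|w_t|^2\leq2g+2|x+\dot\zeta_t||w_t|$ for a.e.\ $t$. We may assume that $gs>0$. The function $f(t)=2gs+2\int_0^t|x+\dot\zeta_r||w_r|\dd r$ dominates $|w_t|^2$, so $(\sqrt f)'\leq|x+\dot\zeta_t|$. Integrating proves the lemma.
\end{proof}

Finally, let $V$ be a bounded Lipschitz vector field, and let $\alpha,\beta$ be Lipschitz paths on the same compact interval. Then
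\begin{equation}\label{e:line}
\Bigl|\int\sca{V(\alpha)}{\dot\alpha}-\int\sca{V(\beta)}{\dot\beta}\Bigr|\leq\|\alpha-\beta\|_\infty\Bigl(2\|V\|_\infty+\Lip(V)\bigl(\len(\alpha)+\len(\beta)\bigr)\Bigr).
\end{equation}
To see this, write the difference as $\int\sca{V(\alpha)-V(\beta)}{\dot\alpha}+\int\sca{V(\beta)}{\dot\alpha-\dot\beta}$ and integrate the second term by parts.

\subsection{End of the proof of Theorem \ref{t:plans}.}
Let $F_0$ be $1$-Lipschitz on $\R^{2d}$. The map $P(x)=(1-2\tau/|x|)_+\,x$ is $1$-Lipschitz and moves points by at most $2\tau$. Let $F$ be the convolution of $F_0(P(x),y)-F_0(0,y)$ with a standard mollifier supported in the ball of radius $\tau$ of $\R^{2d}$. Then
\begin{equation}\label{e:F}
\begin{gathered}
F(x,y)=0\ \text{ for }|x|\leq\tau,\qquad|\nabla F|\leq2,\qquad\Lip(\nabla F)\leq C/\tau,\\
|F(x,y)-F_0(x,y)+F_0(0,y)|\leq4\tau .
\end{gathered}
\end{equation}
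Define $G,V,b$ by \eqref{e:defb}. Since $\Lip(G)\leq2/\tau$, we have $|V|\leq2$ and $\Lip(V)\leq C/\tau^2$.

We have $u\geq-\phi(0)$ on $\R^d$, with equality at some $y_*\in B$. This point is fixed by the flow. The closed ball $B_*$ of center $y_*$ and radius $2$ is therefore invariant, and it contains $B$. By \eqref{e:length}, trajectories starting in $B_*$ have total length at most $C$. Thus $b$ is well defined on $B_*$. Applying \eqref{e:line} to two trajectories and using the contraction property, we get
\begin{equation}\label{e:lipb}
|b(y)-b(y')|\leq C\tau^{-2}|y-y'|\qquad\text{for }y,y'\in B_* .
\end{equation}

\begin{lemma}\label{l:corrector}
Let $x,y,y'\in B$, $z=y-y'$ and $g=D(x,y)+D(x,y')$. Set $\delta=\sqrt{g/\tau}+|z^\perp|\one_{|x|\geq\tau}$. Then
$$
|F(x,y)-F(x,y')-b(y)+b(y')|\leq C(\tau+\delta/\tau^2).
$$
\end{lemma}

\begin{proof}
Assume first that $|x|<\tau$, so that $F(x,\cdot)=0$. Lemma \ref{l:follow}, applied to the constant path $y$ on $[0,\tau]$, gives $|G(y)|\leq|x|+\sqrt{2g/\tau}\leq\tau+2\delta$. By contraction, $|G(S_ty)|\leq|G(y)|$ for all $t$. It follows from \eqref{e:F} that $|V|\leq C\delta/\tau$ along the trajectory of $y$, whence $|b(y)|\leq C\delta/\tau$. The same bound holds for $y'$, which settles this case.

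Assume now that $|x|\geq\tau$, and write $z=sx+z^\perp$. Exchanging $y$ and $y'$ if needed, we have $s\geq0$. Also $s|x|\leq2$, so $s\leq2/\tau$. Let $\beta_t=y-tx$. We claim that
\begin{equation}\label{e:close}
|\beta_s-y'|\leq\delta,\qquad|S_ty-\beta_t|\leq2\delta\quad\text{for }t\in[0,s].
\end{equation}
The first bound holds because $\beta_s-y'=z^\perp$. For the second, we may assume $s>0$ and set $\zeta_t=y-(t/s)z$. By convexity $D(x,\zeta_t)\leq g$, and $x+\dot\zeta_t=-z^\perp/s$. Lemma \ref{l:follow} gives $|S_ty-\zeta_t|\leq2\sqrt{g/\tau}+|z^\perp|$. Since $|\zeta_t-\beta_t|\leq|z^\perp|$, the claim follows.

By \eqref{e:close} and \eqref{e:lipb}, $|b(S_sy)-b(y')|\leq C\delta/\tau^2$. Applying \eqref{e:line} to the paths $S_ty$ and $\beta_t$ on $[0,s]$, we deduce that
\begin{equation}\label{e:bseg}
\Bigl|b(y)-b(y')-\int_0^s\sca{V(\beta_t)}x\dd t\Bigr|\leq C\delta/\tau^2 .
\end{equation}
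For $0\leq t\leq s-\tau$, the contraction property and \eqref{e:close} give
$$
\tau|G(\beta_t)-x|=|\beta_{t+\tau}-S_\tau\beta_t|\leq|\beta_{t+\tau}-S_{t+\tau}y|+|S_ty-\beta_t|\leq4\delta .
$$
For these times, $|V(\beta_t)-\nabla_yF(x,\beta_t)|\leq C\delta/\tau^2$. The remaining times form an interval of length at most $\tau$, on which this difference is at most $4$. As $s|x|\leq2$, the integral in \eqref{e:bseg} is within $C(\tau+\delta/\tau^2)$ of
$$
\int_0^s\sca{\nabla_yF(x,\beta_t)}x\dd t=F(x,y)-F(x,\beta_s).
$$
Finally, $|F(x,\beta_s)-F(x,y')|\leq2\delta$.
\end{proof}

We apply Lemma \ref{l:corrector} to $(X,Y,Y')$. By \eqref{e:gap} and Lemma \ref{l:angular}, the expectation of $\delta$ is at most $C\sqrt{M\eps/\tau}$. By \eqref{e:lipb}, $\E[b(Y)-b(Y')]\leq C\tau^{-2}W_1(\mu,\nu)$. Using \eqref{e:F}, we conclude that
\begin{align*}
\int F_0\dd(\gamma-\gamma')&\leq W_1(\rho,\rho')+W_1(\mu,\nu)+8\tau+\E\bigl[F(X,Y)-F(X,Y')\bigr]\\
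&\leq C\bigl(\tau+\tau^{-2}\eps+\tau^{-5/2}\sqrt{M\eps}\bigr).
\end{align*}
The supremum of the left-hand side over $F_0$ is $W_1(\gamma,\gamma')$. If $0<M\eps\leq1$, the choice $\tau=(M\eps)^{1/7}$ gives \eqref{e:plans}. If $\eps=0$ we let $\tau\to0$, and if $M\eps>1$ the inequality is trivial.

\begin{remark}
Along the curve $\theta\mapsto\mu_\theta$ of Theorem \ref{t:example}(i), the plans are simply rotated, so they are Lipschitz in $\theta$. The point of Theorem \ref{t:plans} is that no other perturbation of the target or of the source can destroy their H\"older stability.
\end{remark}

\section{Proof of Theorem \ref{t:maps}}

The law of $|x|$ under $\rho$ has a nondecreasing density on $[0,1]$. Hence every spherical shell of width $s$ centered at the origin has mass at most $Q(s)$. Moreover $Q$ is concave, so $Q(ts)\geq tQ(s)$ and $Q(s)\geq s$ for $s,t\in[0,1]$.

For the lower bound, apply Lemma \ref{l:caps} with a single scale, $p_1=1$ and $\theta_1=\eps/4$. This gives $m_p(\eps)^2\geq cQ(\eps^2/1024)\geq cQ(\eps^2)/1024$.

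For the upper bound, let $W_1(\mu,\nu)\leq\eps$ and $\tau=\eps^{1/3}$. We use Section \ref{s:prelim} with $M=1$ and $\gamma'=\gamma_\nu$, so that $X'=X$ and $Z=T_\mu(X)-T_\nu(X)$. Lemma \ref{l:angular} gives
$$
\E|Z^\perp|\leq2\rho(\{|x|<\tau\})+C\sqrt{\eps/\tau}\leq CQ(\tau).
$$
For the radial component, let $x=r\xi$ with $\xi\in\Sp$, let $y,y'\in B$, and set $f_\xi(t)=\phi(t\xi)$. Since $D(x\pm\tau\xi,\cdot)\geq0$ on $B$, we obtain as in Lemma \ref{l:angular}
$$
\tau|\sca{y-y'}\xi|\leq f_\xi(r+\tau)+f_\xi(r-\tau)-2f_\xi(r)+D(x,y)+D(x,y').
$$
The second difference is at most $\tau f_\xi''((r-\tau,r+\tau))$, where $f_\xi''$ is a nonnegative measure of mass at most $2$. By Fubini's theorem, its integral in $r$ against the law of $|X|$ is at most $4\tau Q(\tau)$. As $|X|$ and $X/|X|$ are independent, \eqref{e:gap} yields
$$
\E\bigl|\sca Z{X/|X|}\bigr|\leq4Q(\tau)+4\eps/\tau\leq8Q(\tau).
$$
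Thus $\|T_\mu-T_\nu\|_{L^2(\rho)}^2\leq2\E|Z|\leq CQ(\eps^{1/3})$. Since $m_p\leq m_1$, the proof is complete.

\section{Proof of Proposition \ref{p:limits}}

\subsection{Many concentric spheres.}
The idea is that small angular displacements can accumulate from one sphere to the next. Let $n\geq4$ and $r_i=i/n$. Let $I$ be uniform on $\{1,\dots,n\}$, let $\xi\sim\sigma$ be independent of $I$, and write $\vartheta=\vartheta(\xi)$. Let $\rho$ be the law of $X=r_I\xi$, which is radial.

Let $\gamma$ be the law of $(X,r_J\xi)$, where $J$ equals $I$ or $I-1$ according to an independent fair coin, and let $\mu$ be its second marginal. The plan $\gamma$ is optimal. Indeed, it is concentrated on the subdifferential of the convex radial function whose slope is $r_i$ on $\{r_i<|x|<r_{i+1}\}$ for every $i\geq0$.

We now bias the coin. Let $a_i=\min(i-1,n-i)/n$. Given $(I,\xi)$, let $J'=I$ with probability $\frac12+a_I\cos n\vartheta$, and $J'=I-1$ otherwise. Then $(I,J')$ has the same law as $(I,J)$. Conditionally on $J'=j$, the angle $\vartheta$ has density $1+c_j\cos n\vartheta$ with respect to the uniform law, where $c_0=c_n=0$ and $c_j=a_j-a_{j+1}$ otherwise. Note that $|c_j|\leq1/n$. The map $\vartheta\mapsto\vartheta+c_j\sin(n\vartheta)/n$ sends this density to the uniform one. So, with $\psi=c_{J'}\sin(n\vartheta)/n$, the law $\gamma'$ of $(X,r_{J'}R_\psi\xi)$ has marginals $\rho$ and $\mu$. Moreover
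$$
e(\gamma')=\E\bigl[2r_Ir_{J'}(1-\sca\xi{R_\psi\xi})\bigr]\leq\E\psi^2\leq n^{-4}.
$$

Both plans are concentrated on $\{(x,y)\in B\times B\mid0\leq|x|-|y|\leq1/n\}$. On this set, the function $F(x,y)=(|x|-|y|)\,|\bar x|\cos n\vartheta(x)$ is $3$-Lipschitz. We compute
$$
\int F\dd\gamma=0,\qquad\int F\dd\gamma'=-\frac{\E|\bar\xi|}{2n^2}\sum_{i=1}^na_ir_i\leq-\frac cn .
$$
Hence $W_1(\gamma,\gamma')\geq c/n$. Letting $n\to\infty$ proves (a).

\subsection{Two spheres with different centers.}
After a similarity, the spheres have radius $1$ and centers $\pm\ell e_1$, with $\ell>0$ and $e_1=(1,0,\dots,0)$. Write $x=(x_1,x')$. Choose $r\in(0,1)$ with $\sqrt{1-r^2}<\ell$. Let $h$ be a convex Lipschitz function on $\R^{d-1}$ which equals $\ell-\sqrt{1-|x'|^2}$ for $|x'|\leq r$, and set
$$
\phi(x)=\max(|x_1|,h(x')),\qquad U=\{x'\mid|x'|<r,\ h(x')>0\}.
$$
The set $U$ is open and nonempty. For $x'\in U$, the point $x^\pm=(\pm h(x'),x')$ lies on the sphere of center $\pm\ell e_1$, and $\partial\phi(x^\pm)$ contains both $\pm e_1$ and $v(x')=(0,\nabla h(x'))$. By symmetry, the restrictions of $\rho$ to these two patches project to the same nonzero, atomless measure $\eta$ on $U$.

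Let $U_0\subset U$ be any Borel set with $\eta(U_0)=\eta(U)/2$. Define a map $T$ by
$$
\bigl(T(x^+),T(x^-)\bigr)=\begin{cases}(e_1,\ v(x'))&\text{if }x'\in U_0,\\(v(x'),\ -e_1)&\text{if }x'\in U\setminus U_0,\end{cases}
$$
and let $T(x)$ be the element of least norm of $\partial\phi(x)$ outside the two patches. The mass of the patches is sent to $\frac12\eta(U)(\delta_{e_1}+\delta_{-e_1})+v_\#\eta$. Thus the compactly supported measure $T_\#\rho$ does not depend on $U_0$. Each such $T$ is a selection of $\partial\phi$, hence is optimal. The choices $U_0$ and $U\setminus U_0$ give different plans, which proves (b).

\end{document}
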